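# The Sharp Inner-Loop Length of the Distributed Barzilai–Borwein Method on Nearly Identical Commuting Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm ADBB of Hu et al. combines local Barzilai–Borwein (BB) step-sizes, row-stochastic gradient tracking, and $H$ consensus steps per update. Its convergence theorem assumes that a weighted mean of the step-sizes stays small throughout the run. We determine how large $H$ must be without that assumption, for strongly convex quadratic local functions whose Hessians commute and agree within a factor $5/4$. Let $\kappa$, $\sigma$ and $\Delta$ bound the condition number, the mixing rate and the imbalance of the network. If $\kappa\sqrt\Delta\,\sigma^H$ is below an absolute constant, ADBB converges linearly from every initial point, for any dimension and number of agents. If this quantity and $\kappa$ both exceed a constant depending only on $\sigma$, some instance has an unbounded trajectory. For fixed $\sigma$ and large $\kappa$, the worst-case inner-loop length is therefore $\ln(\kappa\sqrt\Delta)/\ln(1/\sigma)$ up to an additive constant. For doubly stochastic weights ($\Delta=1$), the lower bound holds even when all agents have the same function.

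**Keywords:** distributed optimization; BB method; directed networks; multi-step consensus; lower bounds.

## 1. Introduction

Many learning and control tasks ask $m$ agents, each knowing one function $f_i$, to solve

$$\min_{x\in\mathbb R^n}\ \frac1m\sum_{i=1}^m f_i(x)\tag{1}$$

by exchanging messages along one-way links. BB step-sizes [2] are attractive here because an agent can compute them from its own last two iterates. On a quadratic, the centralized BB method corrects itself: an error component that grows soon dominates the displacement, and this shortens the next step. In a network, an agent's displacement may miss the growing component. Such a *blind* agent takes a long step at the wrong moment. This paper finds how much communication is needed to make blind agents harmless.

### 1.1. Literature Review

Gradient tracking with row-stochastic weights was developed in [4] and extended to uncoordinated step-sizes in [5]. Gao et al. [3] combined local BB steps with consensus inner loops for doubly stochastic weights, in a method called DGM-BB-C. Hu et al. [1] carried this to unbalanced networks and obtained ADBB. Both papers give a sufficient inner-loop length under an upper bound on the mean step-size at every iteration.

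For the centralized method on quadratics, Raydan [6] proved convergence by induction over eigendirections, an idea that we also use. Dai and Liao [7] proved a linear rate, and Yang and Yuan [8] found the sharp worst-case asymptotic rate. On non-quadratic strongly convex functions the method can cycle [9].

With tuned step-sizes, inner loops of logarithmic length are a known sufficient device [10, 11]. Liang et al. [11] also give a complexity lower bound for nonconvex problems over row-stochastic networks. Exact worst-case rates for constant-step gradient tracking appear in [12], and a certified step-size rule for scalar quadratics appears in [13]. These results do not show how short the inner loop can be when the step-sizes come from the BB rule.

### 1.2. Motivations

The hypothesis on the mean step-size in [1, Theorem 1] concerns a trajectory that is not known in advance. The range of the BB steps guarantees it only when $\kappa<2$. This leaves two questions. Can an inner loop replace the hypothesis for ill-conditioned problems? If so, how far can that loop be shortened?

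### 1.3. Contributions

All results hold for both BB rules. They concern quadratics with commuting Hessians that agree within a factor $5/4$.

(1) ADBB converges linearly whenever $\kappa\sqrt\Delta\,\sigma^H\le c_0$, for an absolute constant $c_0$ (Theorem 1). No condition is imposed on the generated step-sizes.

(2) Whenever $\kappa\sigma^H\ge C_\sigma$, ADBB can diverge on a doubly stochastic network whose agents all hold the same quadratic on $\mathbb R^3$ (Theorem 2). An inner loop of logarithmic length is thus needed even without heterogeneity or imbalance.

(3) For $\kappa\ge C_\sigma$, the condition in (1) is sharp jointly in $\kappa$ and $\Delta$, up to a factor depending on $\sigma$ (Theorem 3).

(4) For $H=1$ and $\kappa\ge105$, an explicit network with mixing rate below $25/\kappa$ and identical local functions has an open set of divergent initial points (Proposition 1).

The lower bounds are worst-case over the weights and the number of agents. Theorems 2 and 3 use specially chosen initial data, and we do not claim that these have positive measure.

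### 1.4. Organization

Sections 2 and 3 describe the model and the algorithm. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 contains the explicit example, and Section 7 concludes.

### 1.5. Basic Notations

For a stochastic matrix with stationary distribution $\pi$, put $\Pi=\mathbf 1\pi^\top$ and

$$\bar v=\pi^\top v,\qquad \tilde v=v-\bar v\mathbf 1,\qquad \|v\|^2=\sum_i\pi_iv_i^2 .$$

Matrices carry the induced norm. Products and quotients of vectors are entrywise, $\mathbf e_i$ is a coordinate vector, and $|\cdot|$ is the Euclidean norm.

## 2. Preliminaries

### 2.1. Communication Network Model

**Assumption 1.** The weight matrix $A=[a_{ij}]$ is row-stochastic and irreducible, with positive diagonal. Its mixing rate and imbalance satisfy

$$\|A-\Pi\|\le\sigma,\qquad \max_i\frac1{m\pi_i}\le\Delta ,$$

where $0<\sigma<1$ and $\Delta\ge1$.

The case $\Delta=1$ is that of doubly stochastic weights. We write $W=A^H$, $F=W-\Pi$ and $\varepsilon=\sigma^H$, so that $\|F\|\le\varepsilon$.

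### 2.2. Problem Class

**Assumption 2.** Each $f_i(x)=\frac12x^\top Q_ix+b_i^\top x$, where $0\prec\mu I\preceq Q_i\preceq LI$ and $L/\mu=\kappa$. The symmetric matrices $Q_i$ commute, and $Q_i\preceq\frac54Q_j$ for all $i,j$.

**Remark 1.** Some similarity between the agents is indispensable. Take two agents with scalar curvatures $1$ and $6$ and exact uniform averaging. Each BB iteration then multiplies the error by $1-\frac7{12}\cdot\frac72<-1$, for every $H$.

## 3. The Algorithm

### 3.1. The Barzilai–Borwein Step-Sizes

For $k\ge1$, agent $i$ forms $s=s_k^i=x_k^i-x_{k-1}^i$ and uses $\alpha_k^i=\beta_k^i/m$, where

$$\beta_k^i=\frac{s^\top s}{s^\top Q_is}\qquad\text{or}\qquad\beta_k^i=\frac{s^\top Q_is}{s^\top Q_i^2s}.\tag{2}$$

One of the two rules is fixed throughout. Both quotients lie in $[1/L,1/\mu]$, and the second never exceeds the first. If $s=0$, we allow any value in this interval. That case does not occur on our divergent trajectories.

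For $Q_i=\operatorname{diag}(1/K,1)$ with $K>1$, each quotient depends only on the ratio $\Gamma=|[s]_2/[s]_1|$. It decreases continuously and strictly from $K$ to $1$ as $\Gamma$ goes from $0$ to $\infty$, and it is at most $1+\Gamma^{-2}$. We denote the inverse function by $\Gamma(t)$.

### 3.2. Compact Form

Let $D_k^i=1/(m(W^k)_{ii})$, $D^i=1/(m\pi_i)$ and $g_k^i=D_k^i\nabla f_i(x_k^i)$. After dividing the tracker by $m$, ADBB reads

$$x_{k+1}=W(x_k-\beta_kz_k),\qquad z_{k+1}=W(z_k+g_{k+1}-g_k),\qquad z_0=g_0 .\tag{3}$$

The points $x_0^i$ and the initial steps $\alpha_0^i=\beta_0^i/m>0$ are arbitrary. We will use

$$x_1=W\big(x_0^i-\alpha_0^i\nabla f_i(x_0^i)\big)_i,\qquad z_1=Wg_1,\qquad \bar z_k=\bar g_k .$$

## 4. Convergence Analysis

Translate the minimizer to $0$, so that $\sum_ib_i=0$. Diagonalize the Hessians as $Q_i=\operatorname{diag}(\lambda_1^i,\dots,\lambda_n^i)$, ordered so that $\lambda_l=\min_i\lambda_l^i$ is nondecreasing.

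### 4.1. Auxiliary Relations

**Lemma 1.** *If $\lambda_l\beta_k^i>3/2$, then $[s_k^i]_l^2\le2\sum_{j<l}[s_k^i]_j^2$.*

*Proof.* Let $s=s_k^i\ne0$. Under either rule,

$$\lambda_l|s|^2>\tfrac32s^\top Q_is\ge\tfrac32\lambda_l\sum_{j\ge l}[s]_j^2 .$$

Rearranging gives the claim. ∎

Fix $l$ and suppose that coordinates $1,\dots,l-1$ of all iterates decay geometrically. For the rest of this section, $x_k,s_k\in\mathbb R^m$ collect coordinate $l$, and $z_k$ collects coordinate $l$ of the trackers divided by $\lambda_l$. Put

$$t_k=\lambda_l\beta_k,\qquad \tau=\lambda_l/L,\qquad K=\lambda_l/\mu=\kappa\tau,\qquad G^i=D^i\lambda_l^i/\lambda_l .$$

The entries of $t_k$ lie in $[\tau,K]$, and $1/\kappa\le\tau\le1\le K\le\kappa$. Also

$$1\le\bar G\le\tfrac54,\qquad \|G\|\le\tfrac54\sqrt\Delta,\qquad \max_iG^i\le\tfrac54\Delta .$$

Define $\eta=\varepsilon\sqrt\Delta$, $X_k=\bar z_k$, and

$$d_k=\sqrt\Delta\|\tilde x_k\|+\|\tilde z_k\|,\qquad E_k^2=d_k^2+d_{k-1}^2+d_{k-2}^2,$$

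$$p_k=\sum_{i:\,t_k^i>3/2}\pi_i,\qquad \theta_k=\sum_i\pi_i\min\{t_k^i,\tfrac32\}\in[\tau,\tfrac32].$$

Let $R_k=1+\max_{j\le k}(\|x_j\|+\|z_j\|)$. We write $r_k$ for any term bounded by $C'\rho^kR_k$, where $C'$ and $\rho<1$ may depend on the instance and the initial data, but not on $k$. In this section, $a\lesssim b$ and $a=O(b)$ both mean $|a|\le Cb+r_k$ with an *absolute* constant $C$.

We have $R_{k+1}\le C'R_k$, $\|D_k-D\|\le C'\varepsilon^k$ and $\sum_i\pi_iD^ib_i=0$. Hence (3) gives

$$x_{k+1}=W(x_k-t_kz_k),\qquad z_{k+1}=W(z_k+Gs_{k+1})+r_k,\qquad X_k=\overline{Gx_k}+r_k .\tag{4}$$

**Lemma 2.** *If $\kappa\eta\le1$, then for $k\ge3$,*

$$X_{k+1}=(1-\bar G\bar t_k)X_k+O(E_k+d_{k+1}),\tag{5}$$

$$K\sqrt{p_k}\,|X_k|\lesssim\kappa E_k,\tag{6}$$

$$d_{k+1}\lesssim\eta\big(\sqrt{\theta_k}\,|X_k|+\kappa E_k\big).\tag{7}$$

*Proof.* From (4) we obtain $\bar s_{k+1}=-\overline{t_kz_k}$ and

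$$X_{k+1}=X_k+\bar G\bar s_{k+1}+O(d_k+d_{k+1}),\tag{8}$$

$$\sqrt\Delta\|\tilde x_{k+1}\|\le\eta(d_k+\|t_kz_k\|),\qquad\|\tilde z_{k+1}\|\lesssim\eta\big(|\bar s_{k+1}|+d_k+\sqrt\Delta\|\tilde x_{k+1}\|\big).\tag{9}$$

By Lemma 1, $s_k$ is a term of type $r_k$ on the set $\{t_k^i>3/2\}$, which has mass $p_k$. Therefore

$$\sqrt{p_k}\,|\bar s_k|\le\|\tilde s_k\|+r_k\lesssim d_k+d_{k-1}.\tag{10}$$

Multiply the second inequality of (9), at index $k-1$, by $\sqrt{p_k}$. With (10), this gives $\sqrt{p_k}\|\tilde z_k\|\lesssim\eta(d_k+d_{k-1})$. Since $K\eta\le1$, the Cauchy–Schwarz inequality yields

$$|\overline{t_k\tilde z_k}|\le\tfrac32\|\tilde z_k\|+K\sqrt{p_k}\|\tilde z_k\|\lesssim d_k+d_{k-1}.$$

Consequently

$$\bar s_{k+1}=-\bar t_kX_k+O(d_k+d_{k-1}).\tag{11}$$

Together with (8), this proves (5).

At index $k-1$, relation (11) gives $\tau|X_{k-1}|\lesssim|\bar s_k|+E_k$. Then (8) gives $\tau|X_k|\lesssim|\bar s_k|+E_k$. Multiplying by $\kappa\sqrt{p_k}$ and using (10) proves (6).

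Finally, (9) implies $d_{k+1}\lesssim\eta(d_k+\|t_kz_k\|)$, and

$$\|t_kz_k\|\le\sqrt{3\theta_k/2}\,|X_k|+K\sqrt{p_k}\,|X_k|+Kd_k .$$

So (7) follows from (6). ∎

**Remark 2.** Inequality (6) takes the place of a hypothesis on the mean step-size. It bounds the effect of all long steps by the recent disagreement between the agents.

### 4.2. Contraction Relationship

**Lemma 3.** *There are absolute constants $c_0,C_1>0$ such that, if $\kappa\eta\le c_0$, then*

$$V_k=X_k^2+2C_1\kappa^2(3d_k^2+2d_{k-1}^2+d_{k-2}^2)$$

*satisfies $V_{k+1}\le\big(1-\frac1{64\kappa}\big)V_k+r_k^2$ for $k\ge3$.*

*Proof.* We have $\theta_k\le\bar G\theta_k\le15/8$ and $0\le\bar t_k-\theta_k\le Kp_k$. Hence

$$(1-\bar G\bar t_k)^2\le1-\theta_k/8+5K^2p_k .$$

Square (5), using Young's inequality with parameter $\theta_k/16\ge1/(16\kappa)$, and apply (6). This gives

$$X_{k+1}^2\le(1-\theta_k/16)X_k^2+C\kappa^2(E_k^2+d_{k+1}^2)+r_k^2 .$$

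By (7), there is an absolute $C_1\ge1$ such that, for all small $c_0$,

$$\kappa^2d_{k+1}^2\le C_1c_0^2(\theta_kX_k^2+\kappa^2E_k^2)+r_k^2,$$

$$X_{k+1}^2\le(1-\theta_k/32)X_k^2+C_1\kappa^2E_k^2+r_k^2 .$$

The second term of $V_k$ changes by $2C_1\kappa^2(3d_{k+1}^2-E_k^2)$. If $6C_1^2c_0^2\le1/64$, it follows that

$$V_{k+1}-V_k\le-\theta_kX_k^2/64-C_1\kappa^2E_k^2/2+r_k^2\le-V_k/(64\kappa)+r_k^2 .\qquad∎$$

### 4.3. Main Result

**Theorem 1.** *Suppose that Assumptions 1–2 hold and $\kappa\sqrt\Delta\,\sigma^H\le c_0$. Then, for all initial points and positive initial step-sizes, every $x_k^i$ converges R-linearly to the solution of (1).*

*Proof.* We use induction on $l$, the hypothesis being empty for $l=1$. The remainder in the last relation of (4) is at most $C'\varepsilon^k(1+\|x_k\|)$. For large $k$, that relation therefore gives

$$\|x_k\|+\|z_k\|\le C'(\sqrt{V_k}+\varepsilon^k).\tag{12}$$

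Let $U_k=1+\max_{3\le j\le k}V_j$. Then $R_k^2\le C'U_k$, and Lemma 3 yields $U_{k+1}\le(1+C'\rho^{2k})U_k$. Thus $U_k$ is bounded, and $r_k$ decays geometrically. By Lemma 3 so does $V_k$, and by (12) so does $x_k$. ∎

## 5. Divergence Analysis

From now on $O(\cdot)$ has its usual meaning. Its constants, and those in $\asymp$, depend only on $\sigma$, uniformly on compact subsets of $(0,1)$. We may assume that $\sigma$ is rational, by replacing it with a rational number in $[2^{-1/H}\sigma,\sigma]$. Put $q=\sigma^2$.

### 5.1. Networks Built from Types

Let $P$ be a positive stochastic matrix on a finite set of *types*, with stationary distribution $\pi$. Let $u$ be a positive rational probability vector. Choose $m$ so that every $m_s=mu_s$ is an even integer, and create $m_s$ agents of type $s$. For agents $i$ and $j$ of types $s$ and $t$, set $a_{ij}=P_{st}/m_t$.

This matrix acts as $P$ on vectors that are constant on each type. It annihilates vectors that sum to zero on each type. So it has the same mixing rate as $P$, and

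$$D^s=u_s/\pi_s,\qquad D_k^s=u_s/(P^{kH})_{ss}\quad(k\ge1).$$

We use $W$, $F$ and $\pi$ at the level of types too. An irreducible $P$ can be made positive by *damping*, that is, by passing to $\Pi+\xi(P-\Pi)$ with $0<\xi<1$. This multiplies $F$ by $\xi^H$.

### 5.2. Identical Functions and Doubly Stochastic Weights

We first construct a type that barely hears its own update, although all other types hear it.

**Lemma 4.** *For $H\ge H_0(\sigma)$, there is a positive stochastic matrix with mixing rate at most $\sigma$, rational stationary distribution, and a type $0$ such that, with $p=\pi_0$ and $\gamma=(F^2)_{00}$:*

1. *$p\asymp\varepsilon$, $\min_s\pi_s=p$, and $\sum_s1/\pi_s=O(1/p)$;*
2. *$W_{st}\ge\frac12(1-q)^2\pi_t$ for all $s\ne0$ and all $t$;*
3. *$W_{00}=\gamma/2\asymp p^2$.*

*Proof.* **The chain.** Let $h=\lceil H/2\rceil$ and $h'=H-h$. Fix a small rational $M=M(\sigma)>0$. The types are $-h,\dots,h'$ and one more type $*$. Set

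$$p=Mq^h,\qquad \pi_j=pq^{-|j|},\qquad \pi_*=1-\sum_j\pi_j=1-O(M).$$

This gives the first claim.

Let $S_{j,j+1}=q$ for $-h\le j<0$ and $S_{j,j+1}=1$ for $0\le j<h'$, with all other entries zero. Direct computation gives $\|Sf\|^2\le q\|f\|^2$. Define

$$r=(I-S)\mathbf 1,\qquad v^\top=\pi^\top(I-S),\qquad\Phi=\pi^\top r,\qquad P=S+rv^\top/\Phi .$$

The entries of $r$ and $v/\pi$ lie in $[0,1]$ and equal $1$ at $*$. The matrix $P$ is stochastic and irreducible, with stationary distribution $\pi$.

To bound its mixing rate, add a constant to $f$ so that $v^\top f=0$. Then

$$\|(P-\Pi)f\|^2=\|Sf\|^2-\bar f^2\le q(\|f\|^2-\bar f^2).$$

So $\|P-\Pi\|\le\sigma$.

**Its powers.** Define

$$\delta_k=-1\ \ (k<0),\qquad\delta_0=1/\Phi-1,\qquad\delta_k=v^\top(P^{k-1}-\Pi)r/\Phi^2\ \ (k\ge1).$$

Both $\|r-\mathbf 1\|^2$ and $\|v/\pi-\mathbf 1\|^2$ are $O(M)$. Hence $\delta_k=O(M\sigma^k)$ for $k\ge0$.

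Expand $P^N$ according to the first and last occurrences of $rv^\top/\Phi$. Since $\sum_aS^ar=\mathbf 1$ and $\sum_bv^\top S^b=\pi^\top$, we obtain

$$P^N=\Pi+S^N+\sum_{a,b\ge0}\delta_{N-1-a-b}\,S^ar\,v^\top S^b .\tag{13}$$

From the definition of $S$,

$$\sum_{a\le h'-1}(S^ar)_s\ge1-q\quad(s\ne0),\qquad\sum_{b\le h}(v^\top S^b)_t\ge(1-q)\pi_t\quad\text{for all }t.$$

In (13), the total coefficient of $S^arv^\top S^b$, counting its share of $\Pi$, is $1+\delta_{N-1-a-b}$. For small $M$ this is at least $1/2$ when $a+b<N$, and it is zero otherwise. Taking $N=H$ gives the second claim.

**Returns to type $0$.** The numbers $(S^ar)_0$ and $(v^\top S^b)_0$ vanish except at $a=h'$ and $b=h$, where they equal $1$ and $p$. Thus

$$(P^H)_{00}=0,\qquad(P^{2H})_{00}-p=p\,\delta_{H-1}.$$

Put $T_b=v^\top S^b\mathbf 1$. Then $T_0=\Phi$, $T_H=p$, and $T_b=0$ for $b>H$. For $1\le b\le H$ we have $T_b\le2Mq^{\min(b,h)}$, so $\sum_{b\ge1}T_b\sigma^{-b}=O(M)$.

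Summing row $*$ of (13) with $N=H$ gives $\sum_bT_b\delta_{H-1-b}=0$. Therefore

$$\Phi\,\delta_{H-1}=p+O(M^2\sigma^H)=p(1+O(M)).$$

Fix $M$ so small that $\delta_{H-1}\in[p/2,2p]$.

Finally, damp $P$ with a $\xi\in(0,1)$ that solves $1-\xi^H=\frac12\xi^{2H}\delta_{H-1}$. Then $\xi^H=1-O(p)$ and the third claim holds. Damping preserves the first two claims. ∎

The next lemma finds steps that keep type $0$ almost motionless while the other types diverge. For $0\le\omega\le p^2$, put

$$D_k^s=\frac{\pi_s}{(W^k)_{ss}+\omega^k1_{s=0}}.\tag{14}$$

Consider the recursion, with one scalar per type,

$$x_{k+1}=W(x_k-b_kz_k-w_k\mathbf e_0),\qquad z_{k+1}=W(z_k+D_{k+1}x_{k+1}-D_kx_k).\tag{15}$$

It starts from $x_1=(W\mathbf e_0-W_{00}\mathbf 1)/p$ and $z_1=W(D_1x_1)$. We fix $w_1=1/p$ and $b_k=1$ for $k\ge2$.

**Lemma 5.** *Let $H\ge H_0(\sigma)$ and $|\zeta_k|\le p^3$ for $k\ge2$. The equations $x_k^0=\zeta_k$ successively determine $b_1,w_2,w_3,\dots$, continuously in $\zeta$. Moreover:*

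1. *$b_1=1+O(\sqrt p)$, and $t_k:=b_k+w_k/z_k^0$ lies in $[1/(2p),3/p]$ for all $k\ge1$;*
2. *for each $s\ne0$, the numbers $x_k^s$ are nonzero, alternate in sign, and are unbounded.*

*Proof.* Put $N_1=1$ and $N_{k+1}=-pw_k$. We prove by induction that $1\le|N_k|\le|N_{k+1}|$ and

$$x_k=N_kW\mathbf e_0/p+O(p|N_k|)\ \text{ entrywise},\qquad\|\tilde z_k\|=O(p^{3/2}|N_k|).\tag{16}$$

We use $\|f\|_\infty\le\|f\|/\sqrt p$ and $\|F\mathbf e_0\|\le\varepsilon\sqrt p$ throughout. For small $p$, (16) implies

$$\|x_k\|_\infty\le C_0|N_k|,\qquad\|\tilde x_k\|+\|\tilde z_k\|\le C_0\sqrt p\,|N_k|,\qquad C_0=2+2\varepsilon/p=O(1).\tag{17}$$

By Lemma 4, $|D_1^s-1|=O(p/\pi_s)$ for $s\ne0$. For $k\ge2$ and all $s$, we have $|D_k^s-1|=O(p^2/\pi_s)$. Since $x_1^0=0$, the first bound in (17) gives

$$\|D_1x_1-x_1\|=O(\sqrt p),\qquad\|D_kx_k-x_k\|=O(p^{3/2}|N_k|)\quad(k\ge2).\tag{18}$$

*First step.* The definition of $x_1$ and (18) give (16) at $k=1$. Both $(Wx_1)_0$ and $(Wz_1)_0$ equal $1+O(\sqrt p)$, while $w_1W_{00}=O(p)$. So $x_2^0=\zeta_2$ determines $b_1=1+O(\sqrt p)$. Also $N_2=-1$.

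*Later steps.* Assume (16) at some $k\ge2$. Then

$$x_{k+1}^0=(\bar x_k-\bar z_k)+(Fx_k)_0-(Fz_k)_0-w_kW_{00}=\gamma\Big(\frac{N_k}p-\frac{w_k}2\Big)+O(p^{3/2}|N_k|).$$

Here we used $\bar z_k=\overline{D_kx_k}$ and (18). The error term does not involve $w_k$. As $\gamma\asymp p^2$, the equation $x_{k+1}^0=\zeta_{k+1}$ determines $w_k$, and

$$N_{k+1}=-(2+O(\sqrt p))N_k .\tag{19}$$

*Propagation of (16).* Let $k\ge1$. By (17), the entries of $W(x_k-b_kz_k)$ differ from one another by $O(p|N_k|)$. Its entry at $0$ is $\zeta_{k+1}+w_kW_{00}=O(p|N_{k+1}|)$. This gives the first half of (16) at $k+1$. The second half follows from (17), (18) and

$$\tilde z_{k+1}=F(z_k+D_{k+1}x_{k+1}-D_kx_k).$$

The constants obtained in this paragraph depend on those in (17), not on those in (16). They therefore do not grow with $k$.

*Conclusion.* We have $z_k^0=(1+O(\sqrt p))N_k$. So $pt_1=1+O(\sqrt p)$, and $pt_k=2+O(\sqrt p)$ for $k\ge2$. The second claim follows from (16), (19) and the lower bound on $W_{s0}$. ∎

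It remains to make the BB rule produce these steps.

**Theorem 2.** *For each $\sigma\in(0,1)$ there is $C_\sigma$ with the following property. If $H\ge1$ and $\kappa\sigma^H\ge C_\sigma$, there are a positive doubly stochastic $A$ with $\|A-\Pi\|\le\sigma$ and a strongly convex quadratic $f$ on $\mathbb R^3$ with condition number at most $\kappa$, such that ADBB with $f_1=\dots=f_m=f$ has an unbounded trajectory.*

*Proof.* It suffices to treat $H\ge H_0$. For smaller $H$, take the example for $HH_0$, replace its matrix by the $H_0$-th power, and enlarge $C_\sigma$.

**The instance.** Use Lemma 4 with $u=\pi$. Give the agents signs $\chi_i=\pm1$ that sum to zero on each type. When $i$ and $j$ both have type $0$, add $\omega^{1/H}\chi_i\chi_j/m_0$ to $a_{ij}$.

For small $\omega>0$, the matrix remains positive and doubly stochastic, with mixing rate at most $\sigma$. Its $H$-th power multiplies the sign pattern on type $0$ by $\omega$ and annihilates the sign patterns on the other types. Its scaling factors are those in (14).

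Let $K=4/p$ and $f(x)=\frac12x^\top\operatorname{diag}(1/K,1,2)x$. The condition number is $8/p=O(\sigma^{-H})$. Take $\alpha_0^i=1/2$.

On each type, we let the second coordinate be constant, and the first and third be multiples of $\chi$. The quotients (2) ignore signs, so the steps are constant on each type and this form persists.

Start the second coordinate from $x_0=2(\mathbf e_0-W_{00}\mathbf 1)/p$. This produces the vector $x_1$ of (15), and $x_1^s\ne x_0^s$ for every $s$.

**Types $s\ne0$.** Their first and third coordinates vanish from time $1$ onward. The initial values of these coordinates affect only $\beta_1^s$, and they can give it any value in $(1/2,K)$. In particular, we can arrange $\beta_1^s=b_1$. Every later nonzero displacement lies along the second axis, so its BB quotient is $1$.

**Type $0$.** Set its third coordinate to zero and write its first coordinate as $\chi_i\ell_k$. Suppose that its steps are a given sequence

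$$t=(t_k)_{k\ge1}\in\mathcal T:=[1/(2p),3/p]^{\mathbb N}.$$

Then $\ell_1=\omega(1-\frac1{2K})\ell_0$. Choose $\ell_0>0$ so that $\Gamma(t_1)(\ell_0-\ell_1)=x_0^0$. Below, $C'$ denotes constants independent of $\omega$, $t$ and $k$.

Write the first coordinate of the tracker as $\chi_i(\omega D_k^0\ell_k-v_k)/K$. Then $v_1=0$, and (3) becomes

$$\begin{pmatrix}\ell_{k+1}\\v_{k+1}\end{pmatrix}=\omega\begin{pmatrix}1-\omega D_k^0t_k/K&t_k/K\\(1-\omega)D_k^0&1\end{pmatrix}\begin{pmatrix}\ell_k\\v_k\end{pmatrix}.$$

For small $\omega$, the entries of the matrix lie in $[1/8,C']$. Hence $0\le v_k\le C'\ell_k$ and $0<\ell_{k+1}\le C'\omega\ell_k<\ell_k$. Define

$$\zeta_k=\sum_{j=2}^k\Gamma(t_j)(\ell_{j-1}-\ell_j).$$

Then $|\zeta_k|\le C'\omega\le p^3$ for small $\omega$. If the second coordinate of type $0$ equals $\zeta_k$ for all $k\ge2$, its BB quotient is exactly $t_k$ for all $k\ge1$.

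**Consistency.** Lemma 5 turns $\zeta$ into a new sequence in $\mathcal T$. This defines a map from $\mathcal T$ to itself, and each output depends continuously on finitely many inputs. The set $\mathcal T$ is convex and compact in the product topology, so the Schauder–Tychonoff theorem gives a fixed point.

At a fixed point, all steps in (15) are the BB quotients of the resulting displacements, and these displacements are nonzero. We have thus constructed an ADBB trajectory. It is unbounded by Lemma 5. ∎

### 5.3. Unbalanced Networks

To gain the factor $\sqrt\Delta$, we use a second mechanism, in which all agents become blind together at every third iteration. The network combines the winning-streak chain (see [14]) with a noisy shift register.

**Lemma 6.** *Let $H=j+d$ with $j\ge0$ and $d\ge1$, and let $0<\eta<\sigma^d$. There is a positive stochastic matrix with mixing rate at most $\sigma$ and rational $\pi$ such that*

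$$Wf=\bar f\,\mathbf 1+\eta\,\overline{\phi f}\;\psi\qquad\text{for all }f.\tag{20}$$

*Under $\pi$, the functions $\phi$ and $\psi$ are independent, and $\psi$ is a uniform sign. The function $\phi$ takes each of the values $\pm1$ with probability $\varpi=(1-q)q^j/2$ and is otherwise zero.*

*Proof.* A type is $(X,b_0,\dots,b_d)$, with $X\in\{0,\dots,j+1\}$ and $b_i=\pm1$. A *noisy copy* of a sign retains it with probability $\sigma$ and otherwise draws a fresh uniform sign. One transition does the following.

- With probability $q$, set $X'=\min(X+1,j+1)$. Keep $b_0$ if $X'\le j$, and refresh it otherwise.
- With probability $1-q$, set $X'=0$ and let $b_0'$ be a noisy copy of $b_1$.
- Independently, let $b_i'$ be a noisy copy of $b_{i+1}$ for $1\le i<d$, and refresh $b_d$.

In the stationary distribution all components are independent, the signs are uniform, and $\Pr(X=i)=(1-q)q^i$ for $i\le j$. The transition matrix $P_0$ of $X$ satisfies

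$$\operatorname{Var}(P_0f)=q^2\operatorname{Var}(f(X)\mid X\ge1)\le q\operatorname{Var}f .$$

For $I\subseteq\{1,\dots,d\}$, let $b_I=\prod_{i\in I}b_i$. The chain sends $b_I\,(f(X)+b_0g(X))$ to zero if $d\in I$. Otherwise it sends this function to

$$\sigma^{|I|}b_{I+1}\big(P_0f(X)+q\,b_0\,g(X+1)1_{X<j}+(1-q)\sigma b_1g(0)\big).$$

All these terms are mutually orthogonal, also for different $I$. Inside the parentheses, the two terms involving $g$ have total squared norm at most $q\|g\|^2$. So the mixing rate is at most $\sigma$.

Terms with $I\ne\emptyset$ vanish within $d$ steps, and functions of $X$ become constant within $j+1$ steps. The function $b_01_{X=j+1}$ vanishes in one step. For $i\le j$, the function $b_01_{X=i}$ becomes $(1-q)q^i\sigma^db_d$ after $i+d$ steps and vanishes at the next step.

This proves (20) with $\sigma^d$ in place of $\eta$, for $\phi=b_01_{X=j}$ and $\psi=b_d$. Damping lowers $\sigma^d$ to $\eta$. ∎

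**Theorem 3.** *For each $\sigma\in(0,1)$ there is $C_\sigma$ with the following property. If $H\ge1$, $\Delta\ge1$, $\kappa\ge C_\sigma$ and $\kappa\sqrt\Delta\,\sigma^H\ge C_\sigma$, then some instance satisfying Assumptions 1–2, with $n\le3$, has an unbounded ADBB trajectory.*

*Proof.* If $\Delta<3/(1-q)$, apply Theorem 2. Otherwise, let $j\in\{0,\dots,H-1\}$ be maximal with $3/((1-q)q^j)\le\Delta$, and put $d=H-j$. Either $d=1$, or $\sigma^d\asymp\sigma^H\sqrt\Delta$. For large $C_\sigma$, we may therefore apply Lemma 6 with $\eta=500/\kappa$, and $\eta$ is as small as we need.

**The instance.** For a rational $\vartheta\in(-1,1)$, set

$$u=D\pi,\qquad D=\tfrac12\Big(1+\frac{1_{\phi=1}}\varpi\Big)(1+\vartheta\psi),\qquad c=\frac1{1+\psi/9}.$$

Then $\bar D=1$ and $\max D\le\Delta$, and the two values of $c$ have ratio $5/4$. Moreover,

$$a:=\overline{Dc}=\frac{81-9\vartheta}{80},\qquad\overline{\phi Dc}=\frac a2 .$$

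Put $\nu=a\eta/18$ and $\gamma=1-a-\nu$. As $a$ decreases from $1$ to $1-\eta$, the quantity $\gamma(1-\gamma)-\nu$ passes from a negative value to one above $\nu^2$. So we can choose a rational $\vartheta$ with $a\in[1-\eta,1]$ and

$$\gamma(1-\gamma)=\nu+\nu^2/g\qquad\text{for some }g\in[3,4].\tag{21}$$

In particular, $\gamma=\nu+O(\nu^2)$.

Let $K=20/\nu$, $Q=\operatorname{diag}(1/K,1)$ and $f_i(x)=\frac{c_i}2x^\top Qx$. The condition number is $5K/4\le\kappa$.

**Reduction to one recursion.** By (20), $W^2=\Pi$, and $W$ maps every function of $\psi$ to its mean. Also $D_1=D/(1+\eta\phi\psi)$, and $D_k=D$ for $k\ge2$.

Take $\alpha_0^i=1/(2c_i)$ and $x_0^i=(\nu^2+R\psi_i,\,2)$, with a parameter $R\ge0$. All agents then have the same $x_1$. We have $z_1=Wg_1$ and $z_k=\bar g_k\mathbf 1+F(g_k-g_{k-1})$ for $k\ge2$. By induction, $\beta_kz_k$ is a function of $\psi$, so the agents agree at every time $k\ge1$.

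Write their common iterate as $x_k=(\ell_k,y_k)$, with $y_1=1$. For $k\ge2$, let $t_k$ be the BB quotient of $Q$ at $x_k-x_{k-1}$, so that $\beta_k=t_k(1+\psi/9)$. Averaging $\beta_kz_k$ gives

$$x_{k+1}=x_k-t_kQ\big((a+\nu)x_k-\nu_kx_{k-1}\big)\qquad(k\ge2),\tag{22}$$

where $\nu_2=\nu+O(\nu^2)$ and $\nu_k=\nu$ for $k\ge3$.

**Choice of $R$.** For $k=1,4,7,\dots$, we construct nested compact intervals of values of $R$. On the interval for $k$, the iterates up to time $k+1$ are continuous in $R$, and:

- $|y_k|\ge(3/2)^{(k-1)/3}$;
- $0<\ell_k/2\le\ell_{k+1}<\ell_k\le\nu^2$;
- the range of $T=-y_{k+1}/y_k$ is exactly $[2/\nu,5/\nu]$.

For $k=1$, we have $x_2=(I-(1+T)Q)x_1$. At $R=0$, $T=O(\nu)$. As $R\to\infty$, $1+T$ tends to $K(1+O(\nu))$. Continuity provides the first interval.

Now suppose the interval for $k$ is given. By (22), the inequalities for $\ell$ pass to the next index whenever the step is at most $0.3K$.

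The next two displacements of $y$ have size at least $1$, while those of $\ell$ have size at most $\nu^2$. Hence, successively, $t_{k+1}$ and $t_{k+2}$ equal $1+O(\nu^4)$. With unit steps, (22) reads $y_{i+1}=\gamma y_i+\nu_iy_{i-1}$. Using (21), we obtain

$$y_{k+3}=-(\nu T+O(\nu))\,y_k,\qquad y_{k+3}-y_{k+2}=\nu\Big(\frac{\nu T}g-1+O(\nu)\Big)y_k .\tag{23}$$

The first formula gives $|y_{k+3}|\ge\frac32|y_k|$.

The bracket in the second formula is below $-1/5$ at $\nu T=2$ and above $1/5$ at $\nu T=5$. At both places $t_{k+3}=1+O(\nu^2)$. At some point between them, the displacement of $y$ vanishes while that of $\ell$ does not, so $t_{k+3}=K$ there.

By (22) and (23), the next multiplier is $T'=t_{k+3}(1+O(\nu))-1$. It is continuous, and it takes values below $2/\nu$ and above $5/\nu$. Choose a compact subinterval on which its range is $[2/\nu,5/\nu]$. On this subinterval $t_{k+3}\le0.3K$, which completes the induction.

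Any $R$ in the intersection of the intervals gives $|y_{3i+1}|\to\infty$. ∎

### 5.4. The Sharp Inner-Loop Length

**Corollary 1.** *Let $H^*(\sigma,\kappa,\Delta)$ be the least $H$ for which ADBB converges from all initial data on every instance satisfying Assumptions 1–2. For $\kappa\ge C_\sigma$ and $\Delta\ge1$,*

$$H^*(\sigma,\kappa,\Delta)=\frac{\ln\kappa+\frac12\ln\Delta}{\ln(1/\sigma)}+O_\sigma(1).$$

*For $\Delta=1$, the formula also holds when the local functions are required to be identical.*

*Proof.* Theorem 1 gives the upper bound. Theorem 3 excludes every $H$ with $\kappa\sqrt\Delta\,\sigma^H\ge C_\sigma$, and Theorem 2 does so for identical functions when $\Delta=1$. ∎

**Remark 3.** Our divergent trajectories violate the mean step-size hypothesis of [1, Theorem 1], so they do not contradict that theorem. DGM-BB-C [3] is (3) with doubly stochastic weights and $D_k^i=1$. The proofs of Theorems 1 and 2 also apply to it, because the estimates on $D_k$ become trivial.

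## 6. Case Study: An Open Set of Divergent Initial Points

For $H=1$, the scale $\sigma\asymp1/\kappa$ remains sharp even if null sets of initial points are ignored.

**Proposition 1.** *Let $\kappa\ge105$, $m=\lfloor\kappa/5\rfloor$, $Q=\operatorname{diag}(1/\kappa,1)$, and $f_i(x)=\frac12x^\top Qx$ for all $i$. There is a doubly stochastic $A$ with positive diagonal and $\|A-\Pi\|<25/\kappa$ such that ADBB, with $H=1$ and $\alpha_0^i=1/2$, diverges from a nonempty open set of initial points.*

*Proof.* **The network.** Define $\phi,\psi\in\mathbb R^7$ by $\phi_1=\psi_1=1$ and

$$\phi_a=\frac{-1+(-1)^a\sqrt7}6,\qquad\psi_a=\frac{-1-(-1)^a\sqrt7}6\qquad(2\le a\le7).$$

Both vectors sum to zero and have squared length $7/3$, and they are orthogonal. Arrange $21$ of the agents in three groups of seven, and set

$$A=\frac1m\Big(\mathbf 1\mathbf 1^\top+(I_3-\mathbf 1_3\mathbf 1_3^\top)\otimes\phi\psi^\top\Big),$$

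where the second term is padded with zeros. Then $A$ is doubly stochastic, $A^2=\Pi$, $a_{ii}=1/m$, and $\|A-\Pi\|=14/(3m)<25/\kappa$.

Let $i_0,i_1,i_2$ be the first agents of the three groups, with indices read modulo $3$. The only zero weights are those between two different agents of this triple.

Here $D_k^i=1$ for $k\ge1$. For every initial point, (3) gives

$$z_k^i=Q\bar x_k,\qquad x_{k+1}^i=\big(I-(A\beta_k)_iQ\big)\bar x_k\qquad(k\ge1).\tag{24}$$

**The induction.** Write $\bar x_k=(\ell_k,y_k)$ and $\delta_k=|\ell_k/y_k|$. Constants below may depend on $\kappa$. Call time $k$ *good* if

$$\beta_k^{i_k}>\kappa/2\qquad\text{and}\qquad\beta_k^j<1+C\delta_k^2\quad(j\ne i_k).$$

We choose $C$ large first, and then $\delta_1>0$ small.

At a good time, $3<\bar\beta_k<\kappa/2$. Hence $y_{k+1}/y_k\in[-\kappa,-2]$ and $\ell_{k+1}/\ell_k\in[1/2,1-1/\kappa]$. In particular, $\delta_k$ decreases, and consecutive values are comparable.

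Suppose that times $k-1$ and $k$ are good. By (24) and the alternation of signs,

$$|[s_{k+1}^j]_2|=\big((A\beta_k)_j-1\big)|y_k|+\big((A\beta_{k-1})_j-1\big)|y_{k-1}|.\tag{25}$$

If $j\ne i_{k+1}$, then $j$ gives positive weight to $i_k$ or to $i_{k-1}$. So (25) is at least a constant times $|y_k|$, while $[s_{k+1}^j]_1=O(|\ell_k|)$. Neither constant depends on $C$. Thus $\beta_{k+1}^j<1+C\delta_{k+1}^2$.

If $j=i_{k+1}$, both weights vanish, and (25) is $O(C\delta_k|\ell_k|)$. On the other hand,

$$[s_{k+1}^j]_1=(1-1/\kappa)(\ell_k-\ell_{k-1})+O(C\delta_k^2|\ell_k|),$$

which has size at least a constant times $|\ell_k|$. So $\beta_{k+1}^j>\kappa/2$, and time $k+1$ is good.

**The initial point.** Let the first coordinate of $x_0$ be $\delta\mathbf 1$, with $\delta>0$ small. Let the second coordinate be $\mathbf e_{i_0}+v$, where $v$ equals $\phi$ on the group of $i_2$ and is zero elsewhere.

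Since $Av=0$, the second coordinate of $x_1$ is $\frac12A\mathbf e_{i_0}$. Hence $[s_1^j]_2$ vanishes exactly for $j=i_1$, and time $1$ is good.

The induction step also applies at $k=1$. The last term of (25) is replaced by $ma_{ji_0}|y_1|$, and $[s_2^j]_1=-(A\beta_1)_j\ell_1/\kappa$. So time $2$ is good.

Goodness at times $1$ and $2$, and smallness of $\delta_1$, persist under small changes of $x_0$. For all such initial points, every time is good and $|y_k|\ge2^{k-1}|y_1|$. ∎

## 7. Conclusions and Future Work

For quadratics with commuting Hessians that agree within a factor $5/4$, an inner loop can replace the step-size hypothesis of ADBB. For fixed $\sigma$ and large $\kappa$, its worst-case length is $\ln(\kappa\sqrt\Delta)/\ln(1/\sigma)$ up to an additive constant. The term in $\kappa$ is already necessary for identical agents on doubly stochastic networks.

Three questions are not settled here. The first is the sharp length when the Hessians do not commute. The second is the joint dependence on $\kappa$ and $\Delta$ for exactly identical functions, since the unbalanced example uses two proportional Hessians. The third is whether open sets of divergent initial points exist at the same threshold for every $H$.

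## References

[1] J. Hu, X. Chen, L. Zheng, L. Zhang, H. Li, The Barzilai–Borwein method for distributed optimization over unbalanced directed networks, Eng. Appl. Artif. Intell. 99 (2021) 104151. Corrected version: arXiv:2305.11469.

[2] J. Barzilai, J. M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141–148.

[3] J. Gao, X. Liu, Y.-H. Dai, Y. Huang, P. Yang, Geometric convergence for distributed optimization with Barzilai–Borwein step sizes, arXiv:1907.07852.

[4] C. Xi, V. S. Mai, R. Xin, E. H. Abed, U. A. Khan, Linear convergence in optimization over directed graphs with row-stochastic matrices, IEEE Trans. Automat. Control 63 (2018) 3558–3565.

[5] R. Xin, C. Xi, U. A. Khan, FROST: Fast row-stochastic optimization with uncoordinated step-sizes, arXiv:1803.09169.

[6] M. Raydan, On the Barzilai and Borwein choice of steplength for the gradient method, IMA J. Numer. Anal. 13 (1993) 321–326.

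[7] Y.-H. Dai, L.-Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method, IMA J. Numer. Anal. 22 (2002) 1–10.

[8] S. Yang, Y.-X. Yuan, The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces, arXiv:2608.07839.

[9] O. Burdakov, Y.-H. Dai, N. Huang, Stabilized Barzilai–Borwein method, J. Comput. Math. 37 (2019) 916–936.

[10] H. Ye, L. Luo, Z. Zhou, T. Zhang, Multi-consensus decentralized accelerated gradient descent, arXiv:2005.00797.

[11] L. Liang, X. Chen, G. Luo, K. Yuan, Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks, ICML 2025, arXiv:2506.04600.

[12] Q. Tian, L. Chai, J. Xu, Exact worst-case convergence rates of distributed gradient tracking methods, arXiv:2607.23601.

[13] Y. Wang, L. Ballotta, R. Carli, A. Iannelli, X. Cao, L. Schenato, Adaptive stepsizes with certified convergence in distributed gradient tracking with quadratic costs, arXiv:2608.03548.

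[14] D. A. Levin, Y. Peres, Markov Chains and Mixing Times, 2nd ed., American Mathematical Society, 2017.
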